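# Active set ISTA converges linearly on noisy data, whatever the dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

Known linear rates for active set Lasso solvers depend on the geometry of the dictionary or on a non-degeneracy assumption. We show that Gaussian noise on the data can replace both. We study AS-ISTA for the Lasso and the $\ell_1/\ell_2$ problem, with inner loops stopped by a duality gap test and with the most violating coordinate of each past iteration kept active. For every dictionary with columns of norm at most one, the expected number of outer iterations needed for accuracy $\varepsilon$ is $O(\log(1/\varepsilon))$. The constant depends only on the number $n$ of scalar measurements, the noise level $\sigma$ and the regularization parameter. The bound holds for any choice of additional active coordinates. For this class of algorithms the logarithm is optimal, and so is the growth $\sigma^{-n/2}$ of the constant, up to one power of $\sigma$. When the columns depend analytically on a fixed number of source parameters, as in magneto- and electroencephalography (M/EEG), we also prove a high probability bound which is polynomial in $n$, $1/\sigma$ and $\log(1/\varepsilon)$, and independent of the mesh.

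## 1 Introduction

Sparse regression with the $\ell_1$ norm [1, 2] is often applied to dictionaries whose columns are numerous and nearly collinear. In M/EEG, for instance, refining the source mesh adds columns but no sensors. We consider the problem

$$\min_{x\in\mathbb R^{N\times Q}}\ \mathcal F(x)=\frac12\|y-\Phi x\|^2+\lambda\sum_{k=1}^N\|x_k\| , \tag{1}$$

where $\Phi\in\mathbb R^{M\times N}$, $y\in\mathbb R^{M\times Q}$, and $x_k$ is the $k$-th row of $x$. The Lasso is the case $Q=1$.

Active set methods [3–7] solve (1) on a few columns, check the optimality conditions on all of them, and update the selection. Each such *outer iteration* costs one product with the whole matrix $\Phi^*$. Kowalski, Weiss, Gramfort and Anthoine [4] introduced AS-ISTA and proved that it converges, without a rate. They asked how its speed depends on the inner loop, on the added coordinates and on the correlations in $\Phi$.

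With exact inner solutions, these algorithms are fully corrective conditional gradient methods, or equivalently exchange methods [8]. Their general guarantee is $O(1/\varepsilon)$ iterations. Linear rates are known in two situations:

- For finite dictionaries, they involve constants such as the pyramidal width [9], which can be arbitrarily small.
- For continuous dictionaries, they hold asymptotically under a non-degeneracy assumption on the dual certificate [10–12]. Both the rate and its onset depend on the instance.

In the worst case, the closely related Lawson–Hanson algorithm takes exponentially many steps [13].

### 1.1 Contributions and organization of the paper

Measured data are noisy, and we show that this alone gives a linear rate which is uniform over all dictionaries. We use AS-ISTA with a standard inner stopping test and one modification: the most violating coordinate of each iteration stays in the active set.

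Section 2 contains the main result (Theorem 1). With $n=MQ$ and Gaussian noise of level $\sigma$, the expected number of outer iterations is at most

$$\Big(\frac{Cn^3}{\sigma\lambda}\Big)^{n/2}\,\lceil\log_2(1/\varepsilon)\rceil .$$

Neither $N$ nor the correlations appear, and no uniqueness, separation or sparsity is assumed. Theorem 2 gives a lower bound of order $\sigma^{1-n/2}\log(1/\varepsilon)$, for an unfavourable choice of the additional coordinates. Section 3 treats analytic lead fields, for which Theorem 3 removes the exponential dependence on $n$ at the price of a fixed power of $\log(1/\varepsilon)$. All these results count outer iterations only.

This is a smoothed analysis in the sense of [14]. In contrast with the analysis of the Lasso path in [15], the matrix is not perturbed, so its correlations remain intact. Generic non-degeneracy is known for semialgebraic convex programs [16], but without constants that are uniform over the feasible set. Ellipsoid-type methods reach a linear rate on the dual problem without noise. Our concern is the much simpler strategy used in practice.

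### 1.2 Notations

We identify $\mathbb R^{M\times Q}$ with $\mathbb R^n$, with the Frobenius norm. The columns of $\Phi$ satisfy $\|\varphi_k\|\le1$, and $C$ denotes absolute constants. Let us define:

- $h_{\mathcal A}(z)=\max_{k\in\mathcal A}\|\varphi_k^*z\|$, with $h_\emptyset=0$, and $h=h_{\{1,\dots,N\}}$.
- $\mathcal C=\operatorname{conv}\{\varphi_ku^*:\ 1\le k\le N,\ u\in\mathbb R^Q,\ \|u\|\le1\}$. It lies in the unit ball, and $h(z)=\max_{a\in\mathcal C}\langle a,z\rangle$.
- $\mathcal K=\{z:h(z)\le\lambda\}$, the dual feasible set, and $\mathcal D_y(z)=\langle y,z\rangle-\frac12\|z\|^2$, the dual objective.
- $\Psi(y)=\max_{\mathcal K}\mathcal D_y=\min\mathcal F$, which is convex in $y$.
- $G(y,w)=\Psi(y)-\mathcal D_y(w)\ge0$, for $w\in\mathcal K$.
- $L=\lceil\log_2(1/\varepsilon)\rceil$, for $0<\varepsilon\le1/2$.

The data are

$$y=y_0+\frac{\sigma}{\sqrt n}\,g,\qquad \|y_0\|\le1,\quad 0<\sigma\le1,\quad 0<\lambda\le 1, \tag{2}$$

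where $g$ is a standard Gaussian vector. The quantities $\Phi$, $y_0$ and $\lambda$ are arbitrary, but are fixed before $g$ is drawn.

## 2 AS-ISTA on noisy data

### 2.1 The algorithm

**Algorithm 1: AS-ISTA with memory.**

1. Initialization: choose any $\mathcal A^{(1)}$, and set $\eta_0=\|y\|^2$, $t=1$.
2. Run (F)ISTA on $\mathcal A^{(t)}$ until the iterate $x^{(t)}$ satisfies
$$\mathcal F(x^{(t)})-\mathcal D_y(z^{(t)})\le\frac{\eta_{t-1}}4,\quad\text{where}\quad r=y-\Phi x^{(t)},\quad z^{(t)}=\frac{r}{\max(1,h_{\mathcal A^{(t)}}(r)/\lambda)} .$$
3. Compute $k_t\in\arg\max_k\|\varphi_k^*r\|$, and
$$w^{(t)}=\frac r{\max(1,h(r)/\lambda)},\qquad \Gamma_t=\mathcal F(x^{(t)})-\mathcal D_y(w^{(t)}),\qquad \eta_t=\min(\eta_{t-1},\Gamma_t).$$
If $\Gamma_t\le\varepsilon\|y\|^2$, stop.
4. Choose any set of indices $\mathcal E^{(t+1)}$, and let
$$\mathcal A^{(t+1)}=\operatorname{supp}(x^{(t)})\cup\{k_1,\dots,k_t\}\cup\mathcal E^{(t+1)} .$$
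5. $t\leftarrow t+1$ and go to 2.

We write $T_\varepsilon$ for the number of outer iterations. The output satisfies $\mathcal F(x)-\min\mathcal F\le\varepsilon\|y\|^2$.

**Remark 1.** *The update in [4] has $k_t$ in place of $k_1,\dots,k_t$. The free set $\mathcal E^{(t+1)}$ covers the "minimum" and "full" strategies of [4], as well as the addition of the $K$ most violating coordinates. Stopping the inner loop at a fraction of the global gap is the practice of [5, 6]. Step 2 terminates because the restricted gap tends to zero along (F)ISTA. Any other inner solver may be used.*

We first bound $T_\varepsilon$ by a quantity which does not depend on the choices made in the algorithm. For $0<\rho\le1/2$, a *$\rho$-chain at $y$* is a sequence of points $w_i\in\mathcal K$ and indices $k_i$ such that

$$G(y,w_i)\le2\rho\|y\|^2,\qquad \|\varphi_{k_i}^*w_i\|=\lambda,\qquad \|\varphi_{k_i}^*w_j\|\le(1-\rho)\lambda\quad\text{for } i<j .$$

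A subsequence of a chain is a chain. Let $\mathcal N_\rho(y)$ be the supremum of the lengths of the $\rho$-chains at $y$.

**Lemma 1.** *For $y\ne0$, every run of Algorithm 1 satisfies $T_\varepsilon\le L+\sum_{j=1}^L\mathcal N_{2^{-j}}(y)$.*

*Proof.* An iteration with $\Gamma_t\le\eta_{t-1}/2$ at least halves $\eta$. Before the algorithm stops we have $\eta_t>\varepsilon\|y\|^2$. These iterations and the final one therefore number at most $L$.

Consider any other iteration. Since $\Gamma_t>\eta_{t-1}/2$, step 2 gives
$$\mathcal D_y(z^{(t)})-\mathcal D_y(w^{(t)})\ge\Gamma_t-\eta_{t-1}/4>\Gamma_t/2>0 .$$
Hence $w^{(t)}=(1-\rho_t)z^{(t)}$ with $0<\rho_t<1$. In particular $h(r)>\lambda$, so $\|\varphi_{k_t}^*w^{(t)}\|=\lambda$. As $\mathcal D_y$ is concave and vanishes at $0$, the left-hand side above is at most $\rho_t\mathcal D_y(z^{(t)})\le\rho_t\|y\|^2/2$. It follows that
$$G(y,w^{(t)})\le\Gamma_t<\rho_t\|y\|^2\qquad\text{and}\qquad\rho_t>\varepsilon .$$
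For $s<t$ we have $k_s\in\mathcal A^{(t)}$, and thus $\|\varphi_{k_s}^*w^{(t)}\|\le(1-\rho_t)\lambda$. For each $j=1,\dots,L$, the iterations with $\rho_t\in(2^{-j},2^{1-j}]$ therefore form a $2^{-j}$-chain. ∎

To a chain we associate the points $a_i=\varphi_{k_i}\varphi_{k_i}^*w_i/\lambda$ of $\mathcal C$ and the slacks $S_{ij}=\lambda-\langle a_i,w_j\rangle$. They satisfy

$$S_{ii}=0,\qquad S_{ij}\ge\lambda-\|\varphi_{k_i}^*w_j\|\ge0,\qquad S_{ij}\ge\lambda\rho\quad\text{for }i<j. \tag{3}$$

The *spread* of the chain is $\max_{i,j}S_{ij}/(\lambda\rho)$. It is large when a constraint is tight at one nearly optimal dual point and far from tight at another.

### 2.2 Linear convergence

Chains of bounded spread are short. The argument adapts Dudley's approximation of convex bodies [17].

**Lemma 2.** *A chain of spread at most $R$, where $R\ge1$, has at most $(4\sqrt{nR})^n$ terms.*

*Proof.* We may assume that the chain is finite and has at least two terms. Put $\Delta=R\lambda\rho$. By (3),
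$$|\langle a_i-a_1,w_j-w_1\rangle|=|S_{i1}+S_{1j}-S_{ij}|\le2\Delta,$$
and, for $i\ne j$,
$$\langle a_i-a_j,w_i-w_j\rangle=S_{ij}+S_{ji}\ge\lambda\rho .$$

Among the vectors $w_j-w_1$, choose a basis $b_1,\dots,b_q$ of their span with maximal volume. By Cramer's rule, the coordinate vector $\omega_j$ of $w_j-w_1$ lies in $[-1,1]^q$. So does $\alpha_i=(\langle a_i-a_1,b_l\rangle/(2\Delta))_{l\le q}$. For $i\ne j$,
$$\|(\alpha_i+\omega_i)-(\alpha_j+\omega_j)\|^2\ge4\langle\alpha_i-\alpha_j,\omega_i-\omega_j\rangle\ge2/R .$$
The points $\alpha_i+\omega_i\in[-2,2]^q$ are thus $\sqrt{2/(nR)}$-separated in the sup norm. There are at most $(1+\sqrt{8nR})^q\le(4\sqrt{nR})^n$ of them. ∎

The next lemma is the central step. On average over $y$, the nearly optimal dual points split into a bounded number of classes with small slacks, whatever the accuracy and the dictionary. Its proof is in the spirit of economical cap coverings [18, 19].

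**Lemma 3.** *Let $\Omega\subset\mathbb R^n$ be a closed ball and $\mu>0$. There are finitely many convex bodies $V_\alpha\subset\Omega$ with*
$$\sum_\alpha\operatorname{vol}V_\alpha\le2^n\big(97(n+1)\big)^{n+1}\operatorname{vol}\Omega \tag{4}$$
*and the following property. If the ball of center $y$ and radius $\sigma$ lies in $\Omega$, then $\{w\in\mathcal K:G(y,w)\le\mu\}$ splits into at most $\sum_\alpha\mathbf 1_{V_\alpha}(y)$ classes, such that for $w,w'$ in the same class and $a\in\mathcal C$,*
$$\langle a,w\rangle=\lambda\quad\Longrightarrow\quad\lambda-\langle a,w'\rangle\le5\mu/\sigma .$$

*Proof.* *Construction.* The set $W=\{w\in\mathcal K:\min_\Omega G(\cdot,w)\le\mu\}$ is compact. Equip it with the continuous distance
$$\operatorname{dist}(w,w')=\max_{y\in\Omega}\Big|\log\frac{\mu+G(y,w)}{\mu+G(y,w')}\Big| .$$
Take a maximal family $(w_\alpha)$ in $W$ with mutual distances at least $\log\frac32$. It is finite. Assign each $w\in W$ to some $w_\alpha$ at distance less than $\log\frac32$. This defines the classes. Put
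$$G_\alpha=G(\cdot,w_\alpha),\qquad V_\alpha=\{y\in\Omega:G_\alpha(y)\le2\mu\} .$$
Each $V_\alpha$ is compact and convex, and has nonempty interior because $w_\alpha\in W$. If $y\in\Omega$, $G(y,w)\le\mu$ and $w$ is assigned to $w_\alpha$, then $\mu+G_\alpha(y)\le3\mu$, so $y\in V_\alpha$. This bounds the number of classes.

*Slacks.* Let $y,w,w',a$ be as in the statement, with $\langle a,w\rangle=\lambda$, and put $y'=y+\sigma a\in\Omega$. We have $\Psi(y')\le\Psi(y)+\sigma\lambda$ and $\mathcal D_{y'}(w)=\mathcal D_y(w)+\sigma\lambda$, so $G(y',w)\le\mu$. Since $\operatorname{dist}(w,w')\le\log\frac94$, we get $G(y',w')\le\frac72\mu$. Therefore
$$\sigma\langle a,w-w'\rangle=G(y',w')-G(y',w)-G(y,w')+G(y,w)\le5\mu .$$

*Separation.* For $\beta\ne\alpha$, the function $\ell=G_\beta-G_\alpha$ is affine. We claim that
$$s:=\max_{V_\alpha}|G_\beta-G_\alpha|\ge\mu/6. \tag{5}$$
Choose $y_\alpha\in\Omega$ with $G_\alpha(y_\alpha)\le\mu$. For $y\in\Omega\setminus V_\alpha$, put $\theta=\mu/G_\alpha(y)$. By convexity, $(1-\theta)y_\alpha+\theta y\in V_\alpha$, which gives $|\ell(y)|\le2s/\theta$. Thus $|\ell|\le2s(\mu+G_\alpha)/\mu$ on all of $\Omega$. On the other hand, $\operatorname{dist}(w_\alpha,w_\beta)\ge\log\frac32$ implies that $|\ell|\ge(\mu+G_\alpha)/3$ at some point. This proves (5).

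*Volumes.* Let $c_\alpha$ be the centroid of $V_\alpha$ and $Y_\alpha=\frac12(c_\alpha+V_\alpha)$. The classical inclusion $c_\alpha-V_\alpha\subset n(V_\alpha-c_\alpha)$ shows that
$$y-\frac{y'-y}{2n+1}\in V_\alpha\qquad\text{for all }y\in Y_\alpha,\ y'\in V_\alpha. \tag{6}$$

Fix $y$ and let $I=\{\alpha:y\in Y_\alpha\}$. For $\alpha,\beta\in I$, the affine function $G_\beta-G_\alpha$ is at least $-2\mu$ on $V_\alpha$ and at most $2\mu$ at $y$. By (6), it is at most $2\mu+4\mu(2n+1)$ on $V_\alpha$. Hence $|G_\beta-G_\gamma|\le8(n+1)\mu$ on $V_\alpha$, for all $\alpha,\beta,\gamma\in I$.

Equip the $(n+1)$-dimensional space of affine functions with the sup norm on $\bigcup_{\alpha\in I}V_\alpha$. By (5), the affine functions $G_\alpha-\Psi$, $\alpha\in I$, have mutual distances between $\mu/6$ and $8(n+1)\mu$. Comparing volumes of balls gives $|I|\le(96(n+1)+1)^{n+1}$. Integrating over $y\in\Omega$ and using $\operatorname{vol}V_\alpha=2^n\operatorname{vol}Y_\alpha$ proves (4). ∎

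We can now state the main result.

**Theorem 1.** *Let $\Phi$ have columns of norm at most one, and let $y$ follow (2). For any inner solver and any choice of $\mathcal A^{(1)}$ and of the sets $\mathcal E^{(t)}$, possibly depending on $y$, Algorithm 1 satisfies*
$$\mathbb E\,T_\varepsilon\le\Big(\frac{Cn^3}{\sigma\lambda}\Big)^{n/2}\lceil\log_2(1/\varepsilon)\rceil .$$

*Proof.* Fix $\rho$ and an integer $l\ge1$, and consider the shell $(l-1)\sigma\le\|y-y_0\|<l\sigma$. On it, $\|y\|\le l+1$. Apply Lemma 3 with $\mu=2\rho(l+1)^2$ to the ball $\Omega$ of center $y_0$ and radius $(l+1)\sigma$.

For $y$ in the shell, every $\rho$-chain splits into at most $\sum_\alpha\mathbf 1_{V_\alpha}(y)$ chains of spread at most $10(l+1)^2/(\sigma\lambda)$. By Lemma 2,
$$\mathcal N_\rho(y)\le\Big(13(l+1)\sqrt{\frac n{\sigma\lambda}}\Big)^n\sum_\alpha\mathbf 1_{V_\alpha}(y).$$

On the shell, the density of $y$ is at most $(n/(2\pi\sigma^2))^{n/2}e^{-n(l-1)^2/2}$. Moreover, $\operatorname{vol}\Omega\le(2\pi e/n)^{n/2}(l+1)^n\sigma^n$. Using (4) and summing over the shells, we find that $\mathcal N_\rho$ is dominated by a measurable function whose expectation is at most
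$$\Big(\frac{Cn^3}{\sigma\lambda}\Big)^{n/2}\sum_{l\ge1}\Big((l+1)^2e^{-(l-1)^2/2}\Big)^n .$$
The sum is at most the $n$-th power of its value for $n=1$, which is finite. The resulting bound does not depend on $\rho$, and Lemma 1 concludes the proof. ∎

**Remark 2.** *The proof never uses that $N$ is finite. It applies to any compact set of columns, and thus to the exchange algorithm of [10] with a quadratic loss, without the smoothness and non-degeneracy assumptions made there.*

### 2.3 A lower bound

For the class of algorithms covered by Theorem 1, the logarithm cannot be improved, and the exponent $n/2$ of $1/\sigma$ can be lowered by at most one.

**Theorem 2.** *Let $Q=1$, $n=M\ge3$, $\lambda=1/6$ and $\sigma\le10^{-3}$. For every sufficiently small $\varepsilon$, there are $\Phi$ and $y_0$ as in Theorem 1 with the following property. With probability at least $3/4$, some run of Algorithm 1 has*
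$$T_\varepsilon\ge\tfrac1{25}\,(72\sqrt\sigma)^{-(n-2)}\log(1/\varepsilon).$$
*In this run the inner problems are solved exactly, and $\mathcal A^{(1)}$ and each $\mathcal E^{(t)}$ contain at most one coordinate, which violates its constraint.*

*Proof.* Multiplying $\Phi$, $y$ and $\lambda$ by $2$, $3$ and $6$ respectively does not change the runs. We work in these units, so $\lambda=1$. Put $\kappa=\varepsilon^{1/4}$. The constants in $O(\cdot)$ depend only on $n$ and $\sigma$.

*The instance.* In $\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, let
$$e_1=(1,0,0),\qquad a(u)=(0,\,1-\kappa\|u\|^2/2,\,u).$$
The *main* columns are $e_1$ and the $a(u)$, for $u$ in a finite $\kappa^2$-net of the unit ball. Let $\mathcal C_0$ be their symmetric convex hull. The other columns form a finite $\kappa^2$-net of $(1-\kappa^2)\mathcal C_0$. A most violating column is therefore always a main one.

Take $y_0=(2,1+24\sigma,0)$. With probability at least $3/4$ the noise has norm at most $6\sigma$. In that case
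$$y=(1+\alpha,\,1+\omega,\,\omega u^\circ),\qquad|\alpha-1|\le6\sigma,\quad18\sigma\le\omega\le30\sigma,\quad\|u^\circ\|\le1/3 .$$

*Target residuals.* Put $\vartheta=1/(6\sqrt\sigma)\ge3$ and $J=\lceil(\vartheta/12)^{n-2}\rceil$. Consider the scales $\tau=4^{-j}$ in $[\kappa^{1/4},1/(2\vartheta)]$. For small $\varepsilon$ there are at least $\frac1{25}\log(1/\varepsilon)$ of them.

For each scale, take a ball of $\mathbb R^{n-2}$ with radius $\vartheta\tau/4$, centered at distance $3\vartheta\tau/4$ from $u^\circ$. By a volume argument, it contains $J$ points at mutual distances at least $3\tau$. List all these points as $c_1,c_2,\dots$ by decreasing scale, and let $\tau_t$ be the scale of $c_t$. Then
$$\|c_t\|\le5/6,\qquad\omega\|c_t-u^\circ\|^2\le\tau_t^2,\qquad\|c_s-c_t\|\ge3\tau_t\quad(s<t).$$
If $c_t$ is the $i$-th point of its scale, put $H_t=\frac{\tau_t^2}4(1-\frac i{2J})$. We have $H_t\ge\sqrt\kappa/8$ and $H_t-H_{t+1}\ge\sqrt\kappa/(8J)$.

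Define $z_t=(1+\kappa p_t,\,1+\kappa q_t,\,\kappa c_t)$ by
$$q_t=2\tau_t^2-\tfrac12\|c_t\|^2,\qquad\alpha p_t+\omega\big(2\tau_t^2-\tfrac12\|c_t-u^\circ\|^2\big)=H_t .$$
Then $p_t\le\tau_t^2$, and
$$\langle e_1,z_t\rangle\le1+\kappa\tau_t^2,\qquad\langle a(u),z_t\rangle=1+\kappa\big(2\tau_t^2-\tfrac12\|u-c_t\|^2\big)+O(\kappa^2). \tag{7}$$

*Columns producing these residuals.* Let $b_t=y-z_t=(\alpha,\omega,\omega u^\circ)+O(\kappa)$ and $v_t=b_t/\langle b_t,z_t\rangle$. Then $z_t$ is the optimal residual for the single column $v_t$. From $\alpha p_t+\omega q_t+\omega\langle u^\circ,c_t\rangle=H_t+\omega\|u^\circ\|^2/2$, we obtain
$$\langle v_s,z_t\rangle=1+\kappa\,\frac{H_t-H_s}{\alpha+\omega}+O(\kappa^2). \tag{8}$$

Write $b_t=(\beta_1,\beta_2,b')$ and $\tilde\beta=\beta_2(1+\kappa\|u^\circ\|^2/2)$. Since $b'/\tilde\beta=u^\circ+O(\kappa)$,
$$b_t=\beta_1e_1+\tilde\beta\,a(b'/\tilde\beta)+O(\kappa^2),\qquad\langle b_t,z_t\rangle=\beta_1+\tilde\beta+\kappa H_t+O(\kappa^2)\ge\beta_1+\tilde\beta .$$
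Hence $v_t$ lies within $O(\kappa^2)$ of $\mathcal C_0$, and so within $O(\kappa^2)$ of a column $\tilde v_t$. The optimal residual for $\tilde v_t$ alone is $\tilde z_t=z_t+O(\kappa^2)$. Estimates (7) and (8) remain true for $\tilde v_s$ and $\tilde z_t$, up to $O(\kappa^2)$.

*The run.* Choose $\mathcal A^{(1)}=\{\tilde v_1\}$ and $\mathcal E^{(t+1)}=\{\tilde v_{t+1}\}$ until the list is exhausted, and empty sets afterwards. We show by induction that the residual of iteration $t$ is $\tilde z_t$, that the support is $\{\tilde v_t\}$, and that column $k_t$ is some $a(u_t)$ with $\|u_t-c_t\|=O(\sqrt\kappa)$.

Besides $\tilde v_t$, the active columns are $\tilde v_{t-1}$ and the $a(u_s)$ with $s<t$. By (7), (8) and $\sqrt\kappa=o(\tau_t)$, their inner products with $\tilde z_t$ lie in $(0,1)$. The restricted solution therefore uses $\tilde v_t$ alone. By (7), the largest correlation is $1+2\kappa\tau_t^2+O(\kappa^2)$, and it is attained only at columns $a(u)$ with $\|u-c_t\|=O(\sqrt\kappa)$. By (8), $\tilde v_{t+1}$ violates its constraint, as required.

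Finally, column $k_t$ has violation at least $\kappa^{3/2}$ and squared norm at most $2$. Optimizing that coordinate would lower $\mathcal F$ by at least $\kappa^3/4>\varepsilon\|y\|^2$. The algorithm thus stops at none of these iterations. ∎

## 3 A polynomial bound for M/EEG lead fields

The dictionary of Theorem 2 fills a set of dimension $n$. The columns of a lead field depend on only a few parameters. We say that $\Phi$ is *$(P,d,m)$-regular at accuracy $\zeta$* if its columns can be divided into $P$ groups, each lying within distance $\zeta$ of the image of a polynomial map $\mathbb R^d\to\mathbb R^M$ of degree at most $m$, where $m\ge1$.

Suppose that $\varphi_k=\varphi(\xi_k)$, where the $\xi_k$ lie in a compact set $\Xi\subset\mathbb R^d$ and $\varphi$ is real analytic near $\Xi$. Cover $\Xi$ by finitely many balls on which the Taylor series converge geometrically. Then $\Phi$ is regular at every accuracy $\zeta\le 1/2$, with $P=O(1)$ and $m=O(\log(1/\zeta))$. The constants depend only on $\varphi$ and $\Xi$.

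In M/EEG, a column is linear in the moment of a dipole, and analytic in its position inside a homogeneous compartment. One may thus take $d=6$, with an arbitrary mesh and arbitrary orientations.

We need a substitute for Lemma 3 with polynomial constants. It uses Gibbs measures, as in [20, 21], where the first estimate below can be found for linear $f$.

**Lemma 4.** *Let $f$ be convex and continuous on a closed convex subset $U$ of $\mathbb R^n$, with minimum $0$. Let $X$ have density proportional to $e^{-f}$ on $U$, relative to its affine hull, with mean $\bar x$ and covariance $\Sigma$. Then $\mathbb Ef(X)\le n$, and for all $x\in U$ and $v\in\mathbb R^n$,*
$$|\langle x-\bar x,v\rangle|\le3(n+f(x))\,\|\Sigma^{1/2}v\| .$$

*Proof.* For $0<\theta<1$ and $\psi\ge0$, a change of variables and convexity give
$$\mathbb E\psi(X)\ge(1-\theta)^ne^{-\theta f(x)}\,\mathbb E\big[\psi((1-\theta)X+\theta x)\,e^{\theta f(X)}\big].$$
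For the first claim, take $\psi=1$ and $f(x)=0$, apply Jensen's inequality, and let $\theta\to0$. For the second, take $\psi=\langle\cdot-\bar x,v\rangle^2$ and $\theta=1/(2(n+f(x)))$. The factor in front of the expectation is then at least $1/2$, and the expectation is at least $\theta^2\langle x-\bar x,v\rangle^2$. ∎

The following lemma is a quantitative form of strict complementarity. It holds for every dictionary.

**Lemma 5.** *Let $y$ follow (2), and fix $\mu>0$ and $0<p<1$. With probability at least $1-p$, all $a,a'\in\mathcal C$ and $w,w'\in\mathcal K$ such that*
$$\langle a,w\rangle=\langle a',w'\rangle=\lambda,\qquad G(y,w)\le\mu,\qquad G(y,w')\le\mu$$
*satisfy $\lambda-\langle a,w'\rangle\le10^4n^4\mu/(\sigma p)$.*

*Proof.* Put $\nu=324\,n(n+1)^2\mu/(\sigma p)$. Let $\bar w(y)$ and $\Sigma(y)$ be the mean and covariance of the density proportional to $e^{\mathcal D_y(w)/\mu}$ on $\mathcal K$. Let $\bar a(z)$ and $\Sigma'(z)$ be those of the density proportional to $e^{\langle a,z\rangle/\nu}$ on $\mathcal C$. The Jacobians of $\bar w$ and $\bar a$ are $\Sigma/\mu$ and $\Sigma'/\nu$.

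The smooth vector field $v=\bar a\circ\bar w$ is bounded by $1$, and
$$\operatorname{div}v=\frac{\operatorname{tr}(\Sigma'\Sigma)}{\mu\nu}\ge0 .$$
Here and below, $\bar a$ and $\Sigma'$ are evaluated at $\bar w=\bar w(y)$. Gaussian integration by parts over growing balls, which is Stein's identity [22], gives
$$\mathbb E\operatorname{div}v(y)=\frac{\sqrt n}\sigma\,\mathbb E\langle v(y),g\rangle\le\frac n\sigma .$$
By Markov's inequality, with probability at least $1-p$,
$$\operatorname{tr}(\Sigma'\Sigma)\le\frac{\mu\nu n}{\sigma p}=\frac{\nu^2}{324(n+1)^2}.$$

We work on this event. Let $f(a)=(h(\bar w)-\langle a,\bar w\rangle)/\nu$. This function is affine with minimum $0$ on $\mathcal C$, so $f(\bar a)\le n$ by Lemma 4. Apply the second part of that lemma to both measures. For $a\in\mathcal C$ and $w\in\mathcal K$ with $G(y,w)\le\mu$, we obtain
$$|\langle a-\bar a,w-\bar w\rangle|\le9(n+f(a))(n+1)\sqrt{\operatorname{tr}(\Sigma'\Sigma)}\le\frac\nu2\,(n+f(a)). \tag{9}$$

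If moreover $\langle a,w\rangle=\lambda$, then
$$0\le\langle a-\bar a,w\rangle\le\nu\,(n-f(a))+\frac\nu2\,(n+f(a)),$$
so $f(a)\le3n$. Likewise $f(a')\le3n$. Using (9) twice more,
$$\lambda-\langle a,w'\rangle=\nu\big(f(a)-f(a')\big)+\langle a'-\bar a,w'-\bar w\rangle-\langle a-\bar a,w'-\bar w\rangle\le7n\nu .$$
Finally, $7n\nu\le10^4n^4\mu/(\sigma p)$. ∎

**Theorem 3.** *Under the assumptions of Theorem 1, let $0<p<1$ and suppose that $\Phi$ is $(P,d,m)$-regular at accuracy $\zeta=\lambda\varepsilon\sqrt p/500$. With probability at least $1-p$, every run of Algorithm 1 satisfies*
$$T_\varepsilon\le PL\,(\Lambda\log\Lambda)^d,\qquad\text{where}\quad\Lambda=\frac{C\,d\,m\,n^4L}{\sigma\lambda p^2}.$$

For an analytic lead field with $d$ fixed, this bound is polynomial in $n$, $1/\sigma$, $1/\lambda$, $1/p$ and $\log(1/\varepsilon)$, and does not depend on the mesh.

*Proof.* Since $\mathbb E\|y\|^2\le2$, we have $\|y\|^2\le4/p$ with probability at least $1-p/2$. For each $\rho\in\{2^{-1},\dots,2^{-L}\}$, apply Lemma 5 with $\mu=8\rho/p$ and failure probability $p/(2L)$. With probability at least $1-p$, all these events hold. Every chain at these levels then has spread at most
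$$R=\big\lceil16\cdot10^4\,n^4L/(\sigma\lambda p^2)\big\rceil .$$

Consider such a chain whose columns belong to a single group, so that $\|\varphi_{k_i}-\pi(\xi_i)\|\le\zeta$ for a polynomial map $\pi$ and points $\xi_i\in\mathbb R^d$. We bound its length by the rank of an entrywise power, a device used by Alon [23].

By (3), the numbers
$$s^\circ_{ij}=\frac1\rho\Big(1-\frac{\|\varphi_{k_i}^*w_j\|^2}{\lambda^2}\Big)$$
lie in $[0,2R]$, vanish for $i=j$, and are at least $1$ for $i<j$. Define $s_{ij}$ in the same way, with $\pi(\xi_i)$ in place of $\varphi_{k_i}$.

From $\mathcal D_y(w_j)\ge-G(y,w_j)\ge-\|y\|^2$ we get $\|w_j\|\le3\|y\|\le6/\sqrt p$. As $\rho>\varepsilon/2$, this gives $\zeta\|w_j\|/\lambda\le\rho/36$, and hence $|s_{ij}-s^\circ_{ij}|\le1/12$.

For a positive integer $u$, set $E_{ij}=(1-s_{ij}/(3R))^{3Ru}$. Then
$$0\le E_{ij}\le e^{u/12},\qquad E_{ii}\ge e^{-u/6},\qquad E_{ij}\le e^{-11u/12}\quad(i<j).$$
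For fixed $j$, the entry $E_{ij}$ is a polynomial in $\xi_i$ of degree at most $6mRu$. Thus $\operatorname{rank}E\le q:=(7mRu)^d$.

Suppose that the chain has at least $2q$ terms, and keep the first $2q$. Let $E'$ be the lower triangular part of $E$, including the diagonal. Then $\det E'\ge e^{-uq/3}$. All singular values of $E'$ are at most $2qe^{u/12}$. Since $\operatorname{rank}E\le q$, at least $q$ of them are at most $\|E-E'\|\le2qe^{-11u/12}$. Therefore $e^{-u/3}\le4q^2e^{-5u/6}$, that is,
$$e^{u/4}\le2q\le(14mRu)^d .$$

Put $\Lambda_0=56dmR$ and choose $u=4dl$ with $l=\lceil2\log\Lambda_0\rceil$. The inequality becomes $e^l\le\Lambda_0l$. This is false, because $e^{l/2}\ge\Lambda_0$ and $e^{l/2}>l$.

Each group thus contributes fewer than $2q\le2(2\Lambda_0\log\Lambda_0)^d$ terms to a chain. Summing over the groups and applying Lemma 1 gives the result. ∎

## 4 Conclusion

On noisy data, the correlations of the dictionary cannot destroy the linear convergence of the outer loop, measured by the expected number of iterations per digit. It is enough to solve each inner problem to a quarter of the best global gap and to keep the past most violating coordinates. The number of other added coordinates is then free. For analytic lead fields, the number of outer iterations is also polynomially bounded with high probability. The constants are too large to predict running times, and two questions remain open:

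1. Theorem 2 uses an unfavourable choice of additional coordinates. We do not know whether the rule that adds the $K$ most violating ones has a bound polynomial in $n$ for every dictionary.

2. Our analysis does not cover the original update of [4], which may discard a most violating coordinate after one iteration. Nor does it bound the number of inner (F)ISTA steps, which still depends on the conditioning of the active columns.

## References

[1] R. Tibshirani. Regression shrinkage and selection via the lasso. *J. Royal Statist. Soc. B*, 58, 1996.

[2] S. Chen, D. Donoho, and M. Saunders. Atomic decomposition by basis pursuit. *SIAM J. Sci. Comput.*, 20, 1998.

[3] V. Roth and B. Fischer. The group-lasso for generalized linear models: uniqueness of solutions and efficient algorithms. In *ICML*, 2008.

[4] M. Kowalski, P. Weiss, A. Gramfort, and S. Anthoine. Accelerating ISTA with an active set strategy. In *OPT Workshop on Optimization for Machine Learning*, 2011.

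[5] T. Johnson and C. Guestrin. Blitz: a principled meta-algorithm for scaling sparse optimization. In *ICML*, 2015.

[6] M. Massias, A. Gramfort, and J. Salmon. Celer: a fast solver for the Lasso with dual extrapolation. In *ICML*, 2018.

[7] S.-W. Cheng and M. T. Wong. A dynamic working set method for compressed sensing. arXiv:2505.09370, 2025.

[8] A. Eftekhari and A. Thompson. Sparse inverse problems over measures: equivalence of the conditional gradient and exchange methods. *SIAM J. Optim.*, 29, 2019.

[9] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. In *NIPS*, 2015.

[10] A. Flinth, F. de Gournay, and P. Weiss. On the linear convergence rates of exchange and continuous methods for total variation minimization. *Math. Program.*, 190, 2021.

[11] K. Pieper and D. Walter. Linear convergence of accelerated conditional gradient algorithms in spaces of measures. *ESAIM: COCV*, 27, 2021.

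[12] K. Bredies, M. Carioni, S. Fanzon, and D. Walter. Asymptotic linear convergence of fully-corrective generalized conditional gradient methods. *Math. Program.*, 205, 2024.

[13] Y. Disser and N. Mosis. Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680, 2026.

[14] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 51, 2004.

[15] Y. Li and Y. Singer. The well-tempered Lasso. In *ICML*, 2018.

[16] J. Bolte, A. Daniilidis, and A. Lewis. Generic optimality conditions for semialgebraic convex programs. *Math. Oper. Res.*, 36, 2011.

[17] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10, 1974.

[18] I. Bárány and D. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35, 1988.

[19] S. Arya, G. da Fonseca, and D. Mount. Economical convex coverings and applications. In *SODA*, 2023.

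[20] A. Kalai and S. Vempala. Simulated annealing for convex optimization. *Math. Oper. Res.*, 31, 2006.

[21] S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. In *COLT*, 2015.

[22] C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9, 1981.

[23] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 18, 2009.
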